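\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{The optimal sampling error for $L_p$ unit balls of log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an unknown isotropic, log-concave random vector in $\R^d$, where $d\geq2$, and let $p\geq3$. We determine, up to absolute constants, the smallest worst-case error with which $\log\E|\inr{X,v}|^p$ can be estimated in all directions at once from $N$ independent copies of $X$. The result holds for every $N$ and every confidence level $1-\delta\geq3/4$.

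In particular, for fixed $\delta$ and a small fixed $\eps$, a $1\pm\eps$ approximation of the $p$-th moments takes $d\exp(p+\Theta(\sqrt p))$ points as $p\to\infty$, uniformly in $d$. For $\eps\leq cp^{-1/4}(2/e)^p$ it takes $\Theta(4^pd/(\sqrt p\,\eps^2))$ points. The best distortion with which the $L_p$ unit ball can be recovered is of order $\max\{1,p/\log(e+N/d)\}$.
\end{abstract}

\section{Introduction}

A random vector $X$ in $\R^d$ with law $\mu$ defines, for each $p\geq1$, the set
$$
B(L_p(\mu))=\{v\in\R^d:\E|\inr{X,v}|^p\leq1\},
$$
which is the polar of the centroid body $Z_p(\mu)$. We study how well this set can be recovered from independent copies $X_1,\dots,X_N$ of $X$. All that is known in advance is that $X$ is isotropic (centred, with identity covariance) and has a log-concave density.

Gu\'edon and Rudelson \cite{GR} proved that the empirical $p$-th moments are accurate once $N\geq c(p,\eps)d^{p/2}\log d$, and the logarithm was removed in \cite{ALPT}. Mendelson showed that trimming the sample makes the dependence on $d$ linear. The log-concave case of his result is as follows.

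\begin{Theorem}[\cite{Men}]\label{thm:Men}
There are absolute constants $c$ and $C$ with the following property. If $X$ is isotropic and log-concave, $p\geq2$, $0<\eps<1$ and $N\geq C^pd\,\eps^{-2}\log(2/\eps)$, then with probability at least $1-2\exp(-c\eps^2N)$ a trimmed mean approximates $\E|\inr{X,v}|^p$ within a factor $1\pm\eps$ for all $v\in\R^d$.
\end{Theorem}

For a fixed $p$, more is now known. The condition $N\geq c(p)d/\eps^2$ suffices; see Bartl and Mendelson \cite[Section 4]{BM}. Oliveira, Rico and Thompson \cite{ORT} obtained a robust, dimension-free estimate of that kind for moment tensors. Tang, Han and Zhang \cite{THZ} proved that $c(p)\sqrt{d/N}$ is a lower bound on the error of estimating the cumulant tensor of order $p$ of a subgaussian vector. In all these statements the dependence on $p$ is left unspecified. That dependence matters in convex geometry, where the bodies $Z_p(\mu)$ are used with $p$ as large as $d$.

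\begin{Question}\label{qu:main}
Must the sample size be the \emph{product} of $d$ and a term exponential in $p$? If so, what is the base of the exponential, and what can be recovered from a smaller sample?
\end{Question}

We answer Question \ref{qu:main} by finding the order of the optimal error in all the parameters.

\begin{Definition}
Let $\rho=\rho(p,d,N,\delta)$ be the infimum of the numbers $\eps>0$ for which there is a mapping $\Phi:(\R^d)^N\times\R^d\to\R_+$ with the following property. For every isotropic, log-concave $X$, on an event of probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
e^{-\eps}\,\E|\inr{X,v}|^p\leq\Phi\big((X_i)_{i=1}^N,v\big)\leq e^{\eps}\,\E|\inr{X,v}|^p\qquad\text{for all }v\in\R^d.
\end{equation}
\end{Definition}

\begin{framed}
Throughout, $d\geq2$, $p\geq3$, $N\geq1$ and $0<\delta\leq1/4$. Write $p!=\Gamma(p+1)$ and
$$
D=d+\log(1/\delta),\qquad r=\log(e+N/D).
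$$
Let $\tau$ have the density $\pi(t)=t^pe^{-t}/p!$ on $\R_+$, and set $\cR(r)=\Lambda(r)+V(r)$, where
$$
\Lambda(r)=\log\frac1{\PP(\tau\leq r)},\qquad V(r)=\frac{e^{-r/2}}{p!}\Big(\int_0^rt^{2p}e^{-t}dt\Big)^{1/2}.
$$
\end{framed}

\begin{Theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $d\geq2$, $p\geq3$, $N\geq1$ and $0<\delta\leq1/4$,
$$
c\,\cR(r)\leq\rho(p,d,N,\delta)\leq C\,\cR(r).
$$
\end{Theorem}

The terms $\Lambda$ and $V$ describe the bias and the fluctuations that appear when the $p$-th moment of a single exponential variable is estimated from $e^r\approx N/D$ observations, truncated at level $r$.

To translate the theorem into sample sizes, let $N(\eps)$ be the least $N$ for which $\rho\leq\eps$, and put $I(\alpha)=\alpha-1-\log\alpha$. We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$, and $a\sim b$ if $a\lesssim b\lesssim a$.

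\begin{Corollary}\label{cor:main}
There is an absolute constant $\eps_0>0$ such that, for $d\geq2$, $p\geq3$ and $\delta\leq1/4$:
\begin{description}
\item{$(a)$} If $e^{-p}\leq\eps\leq\eps_0$ then $\ \log(N(\eps)/D)-p\sim\sqrt{p\log(1/\eps)}$.
\item{$(b)$} If $1<\alpha<2$ is fixed and $\eps=e^{-pI(\alpha)}$, then $N(\eps)=De^{(\alpha+o(1))p}$ as $p\to\infty$, uniformly in $d$ and $\delta$.
\item{$(c)$} If $\eps\leq\eps_0p^{-1/4}(2/e)^p$ then $\ \displaystyle N(\eps)\sim\frac{4^p}{\sqrt p}\cdot\frac{D}{\eps^2}$.
\end{description}
\end{Corollary}

Thus no procedure can replace the factor $C^p$ in Theorem \ref{thm:Men} by a subexponential one. At a fixed accuracy the optimal base is $e$. The threshold there is sharp: as $r$ crosses a window of width of order $\sqrt p$ around $p$, the error falls from a large constant to a small one. The usual scaling $\eps^{-2}$ sets in only when $\eps$ is exponentially small in $p$, and the base is then $4$.

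Below the threshold one can still ask for an isomorphic approximation. The number $e^{2\rho/p}$ is the optimal factor $\kappa$ for which a procedure can produce a star-shaped set $\mathcal K$ with $\mathcal K\subset B(L_p(\mu))\subset\kappa\mathcal K$. We determine this factor as well.

\begin{Theorem}\label{thm:iso}
For all $d\geq2$, $p\geq3$, $N\geq1$ and $0<\delta\leq1/4$,
$$
e^{2\rho/p}\sim\max\Big\{1,\frac{p}{\log(e+N/D)}\Big\}.
$$
\end{Theorem}

The difficulty in the lower bound is to obtain the factors $d$ and $e^p$ together. The second comes from marginals that are nearly exponential. Such a marginal is far from gaussian, so it cannot be concealed among gaussian ones when $N\gg d$. In Section \ref{sec:lower} we leave the exponential direction in full view, and conceal the slope of a hyperplane that cuts off its far tail. Planting a direction in a gaussian background is a standard device (see, e.g., \cite{DKS}), as are the testing inequalities we use \cite{Tsy}.

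For the upper bound we follow the idea, taken from \cite{BM}, of applying a robust estimator to each link of a chain. Here the quantities estimated along the chain are \emph{ratios} of moments. The new geometric ingredient is Theorem \ref{thm:increment}, a H\"older estimate for the normalized functions $\inr{\cdot,v}_+^p/\E\inr{X,v}_+^p$. Relative to the exponential benchmark, neither its exponent nor its constant depends on $p$.

In what follows $c,C,c_0,\dots$ are positive absolute constants, and the unnumbered ones may change between occurrences. The Euclidean norm is $|\cdot|$, the standard gaussian density on $\R$ is $\gamma$, and $\KL$ denotes relative entropy.

\section{Log-concavity and the rate function}

We use the following known facts. For $(1)$, $(3)$ and $(4)$ see \cite[Chapter 2]{BGVV}, and for $(2)$ see \cite{LV,KS}.
\begin{description}
\item{$(1)$} Marginals of log-concave vectors are log-concave. A real log-concave variable satisfies $\|Y\|_{L_p}\leq C(p/q)\|Y\|_{L_q}$ for $2\leq q\leq p$.
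\item{$(2)$} An isotropic log-concave density $f$ on $\R$ or $\R^2$ satisfies $f(x)\geq c_0$ for $|x|\leq c_0$, and $f(x)\leq Ce^{-c|x|}$ everywhere.
\item{$(3)$} (Ball) For such an $f$ and $s\geq1$, the function $x\mapsto(\int_0^\infty t^{s-1}f(tx)dt)^{-1/s}$ is the gauge of a convex body with $0$ in its interior.
\item{$(4)$} (Borell) If $g$ is log-concave and integrable on $\R_+$, then $q\mapsto\frac1{q!}\int_0^\infty t^qg(t)dt$ is log-concave on $\R_+$.
\end{description}

We also need the size of $\cR$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
\pi(t)\sim p^{-1/2}e^{-pI(t/p)}.
\end{equation}
Moreover $\PP(\tau\geq p)\geq1/2$, because $\pi(p+s)\geq\pi(p-s)$ for $0\leq s\leq p$.

\begin{Lemma}\label{lem:rate}
For $r\geq1$ we have $V(r)^2\leq\pi(r)\leq1$, and the following hold.
\begin{description}
\item{$(a)$} If $r\leq p$ then $\cR(r)\sim\Lambda(r)\sim1+pI(r/p)$.
\item{$(b)$} Let $p-\sqrt p\leq r\leq2p$ and $\beta=\max\{p^{-1/2},(r-p)/p\}$. Then $\Lambda(r)\sim\pi(r)/\beta$. Also, for each $A>0$, $\pi\geq c(A)\pi(r)$ on $[r,r+A/\beta]$.
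\item{$(c)$} If $r\geq2p$ then $\cR(r)\sim V(r)\sim e^{-r/2}\sqrt{(2p)!}/p!\sim2^pp^{-1/4}e^{-r/2}$.
\item{$(d)$} If $r\geq p$ then $V(r)\gtrsim p^{-1/2}e^{(p-r)/2}$, and $ce^{-Cx}\leq\cR(r)\leq Ce^{-cx}$ for $x=\min\{(r-p)^2/p,\,r-p\}$.
\end{description}
\end{Lemma}

\begin{proof}
The first claim follows from $t^{2p}\leq r^pt^p$ on $[0,r]$.

$(a)$ We have $\Lambda(r)\geq\log2$, and $\Lambda(r)\geq pI(r/p)$ by Chernoff's bound. For the reverse inequality, combine \eqref{eq:stirling} with $\PP(\tau\leq r)\geq\pi(r)/(p+1)$ if $r\leq p/2$, and with $\PP(\tau\leq r)\geq\frac{\sqrt p}4\pi(r-\frac{\sqrt p}4)$ otherwise.

$(b)$ On $[r,r+A/\beta]$ we have $|(\log\pi)'(t)|=|p/t-1|\leq3(1+A)\beta$. This gives the second claim, and hence $\PP(\tau>r)\gtrsim\pi(r)/\beta$. The reverse inequality holds when $|r-p|\leq\sqrt p$, since then $\pi(r)/\beta\sim1$. When $r\geq p+\sqrt p$ it follows from
\begin{equation}\label{eq:decay}
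\pi(r+s)\leq\pi(r)e^{-\beta s/2},\qquad s\geq0.
\end{equation}
Finally, $\PP(\tau\leq r)\gtrsim1$ by $(a)$, so $\Lambda(r)\sim\PP(\tau>r)$.

$(c)$ Part $(a)$, applied with exponent $2p$, gives $\int_0^{2p}t^{2p}e^{-t}dt\sim(2p)!$. By the Cauchy--Schwarz inequality, $\Lambda(r)\lesssim\PP(\tau>r)\leq e^{-r/2}\sqrt{(2p)!}/p!$.

$(d)$ For the first claim, restrict the integral in $V$ to $[p-1,p]$. The second follows from $(c)$ when $r\geq2p$. When $r\leq2p$ it follows from $(b)$, \eqref{eq:stirling} and $V^2\leq\pi$, because $pI(r/p)\sim x$ and $\beta\sqrt p=\max\{1,\sqrt x\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}, given Theorem \ref{thm:main}]
Note that $\rho$ is nonincreasing in $N$. Part $(a)$ follows from Lemma \ref{lem:rate}$(a),(d)$, and part $(c)$ from Lemma \ref{lem:rate}$(c)$. For $p\leq r\leq2p$ the integrand in $V$ is increasing, so $V(r)\leq\sqrt r\,\pi(r)$. In that range Lemma \ref{lem:rate}$(b)$ therefore gives $\log\cR(r)=-pI(r/p)+O(\log p)$, which implies part $(b)$.
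\end{proof}

\section{Concealing a direction}\label{sec:lower}

This section proves the lower bounds in Theorems \ref{thm:main} and \ref{thm:iso}. All the examples have the following form.

\begin{framed}
Let $(\xi,\zeta)$ be a centred, log-concave vector in $\R^2$. For a unit vector $w\perp e_1$ set
$$
X^w=\xi e_1+\zeta w+G^w,
$$
where $G^w$ is an independent standard gaussian vector in $\{e_1,w\}^\perp$.
\end{framed}

\begin{Lemma}\label{lem:test}
There is an absolute constant $c_1$ with the following property. Suppose that $\E\zeta^2=1$, $\E\xi\zeta=0$, and that the law $\nu$ of $(\xi,\zeta)$ satisfies $\KL(\nu\,\|\,f_0\otimes\gamma)\leq c_1e^{-r}$ for some density $f_0$ on $\R$. Then there are $w,w'$ with $\inr{w,w'}\leq1/2$ such that
$$
\big|\log\E|\inr{X^w,v}|^p-\log\E|\inr{X^{w'},v}|^p\big|\leq2\rho\qquad\text{for all }v\neq0.
$$
\end{Lemma}

\begin{proof}
Rescaling the first coordinate affects neither the hypothesis nor the conclusion, so we may assume that every $X^w$ is isotropic. Let $W$ be a maximal set of unit vectors in $e_1^\perp$ that contains $\pm e_2$ and has pairwise inner products at most $1/2$. It is finite, and the usual estimate on spherical caps gives $\log|W|\gtrsim d$. Let $\mu_w$ be the law of $X^w$ and let $Q=f_0\otimes\gamma^{\otimes(d-1)}$. Then $\kappa=\KL(\mu_w\|Q)$ does not depend on $w$, and $\kappa\leq c_1e^{-r}\leq c_1D/N$.

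Fix $\eps>\rho$ and a corresponding $\Phi$. Let $\mathcal A_w$ be an event with $\mu_w^N(\mathcal A_w)\geq1-\delta$ on which \eqref{eq:goal} holds for $X^w$, and suppose that these events, for $w\in W$, are disjoint. One of them has $Q^N$-measure at most $1/|W|\leq1/2$ and $\mu_w^N$-measure at least $3/4$. By the data processing inequality, $N\kappa\gtrsim\log|W|\gtrsim d$.

Next, $\int(\sqrt{d\mu_w}-\sqrt{dQ})^2\leq\kappa$, so the Hellinger affinity of $\mu_w$ and $\mu_{w'}$ is at least $1-2\kappa$. For $w\neq w'$, the Cauchy--Schwarz inequality on $\mathcal A_w$ and on its complement bounds the affinity of the $N$-fold products by $2\sqrt\delta$. Hence $(1-2\kappa)^N\leq2\sqrt\delta$, and $N\kappa\gtrsim\log(1/(4\delta))$.

Together these give $N\kappa\gtrsim D$, which is false if $c_1$ is small. So two of the events intersect, and the claim holds with $2\eps$ in place of $2\rho$. Since $W$ is finite, we may let $\eps\downarrow\rho$.
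\end{proof}

The normalization in Lemma \ref{lem:test} costs no entropy. Indeed, replacing $\zeta$ by $\alpha(\zeta-\theta\xi)$, with $\alpha>0$, changes $\KL(\nu\|f_0\otimes\gamma)$ by
\begin{equation}\label{eq:normalize}
-\log\alpha+\tfrac12\big(\alpha^2\E(\zeta-\theta\xi)^2-\E\zeta^2\big).
\end{equation}
This is minimal, and hence nonpositive, when $\alpha(\zeta-\theta\xi)$ has variance one and is uncorrelated with $\xi$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:iso}]
We may assume that $r\leq p$. Let $a^2=2r+C$ for a large $C$. Let $U$ and $U'$ be independent, with densities proportional to
$$
\exp\big(-\tfrac12x^2+\tfrac12(|x|-a)_+^2\big)\qquad\text{and}\qquad e^{-x^2/2}\mathbf 1_{\{|x|\leq a\}}.
$$
Both are even and log-concave, with variances of order one. Their relative entropies with respect to $\gamma$ are at most $\frac12\E(|U|-a)_+^2$ and $-\log\int_{-a}^a\gamma$, and both quantities are $O(e^{-a^2/2})$. The density of $U$ is at least $ce^{-a|x|}$ and $a^{1/p}\lesssim1$. Therefore
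$$
\|U\|_{L_p}\gtrsim p/a,\qquad\|U'\|_{L_p}\lesssim a.
$$
By \eqref{eq:normalize} with $\theta=0$, all these bounds remain valid after we rescale $U$ and $U'$ to have variance one.

Apply Lemma \ref{lem:test} with $f_0=\gamma$ and $(\xi,\zeta)=(U+U',U-U')/\sqrt2$, and take $v=(e_1-w)/\sqrt2$. Then $\inr{X^w,v}=U'$. On the other hand, $\inr{X^{w'},v}$ is the sum of $\frac12(1-\inr{w,w'})U$ and an independent centred variable, so its $L_p$ norm is at least $\|U\|_{L_p}/4$. Thus $e^{2\rho/p}\gtrsim p/a^2\gtrsim p/r$.
\end{proof}

That example says nothing once $r$ is proportional to $p$. The next one covers the remaining range.

\begin{Lemma}\label{lem:cut}
There is an absolute constant $c_2$ with the following property. Let $\sigma\geq1$ satisfy $5\sigma^2\leq4p$, and let $\varphi:\R\to[0,1]$ be even and log-concave, with
$$
b:=e^{\sigma^2/2}\int_0^\infty(1-\varphi(y))^2e^{-y}dy\leq c_2e^{-r}.
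$$
Then
\begin{equation}\label{eq:cut}
\rho+p^2e^{-r/2}\gtrsim\log\Big(1+\frac1{\E\varphi(\tau)}\int_{5\sigma^2}^{4p}\big(\varphi(y-\sigma^2/2)-\varphi(y)\big)\pi(y)dy\Big).
\end{equation}
\end{Lemma}

\begin{proof}
Let $f_0(x)=e^{-|x|}/2$, and let $(\xi,\zeta)$ have the even, log-concave density
$$
Z^{-1}\varphi(x+\sigma z)f_0(x)\gamma(z).
$$
Under $f_0\otimes\gamma$, the density of $x+\sigma z$ at $y$ is at most $\frac12e^{\sigma^2/2-|y|}$. Hence $1-\varphi(x+\sigma z)$ has second moment at most $b$. It follows that $Z\geq1/2$, and that the $\chi^2$-divergence of $(\xi,\zeta)$ from $f_0\otimes\gamma$ is at most $4b$. The same bound then holds for the relative entropy. By the Cauchy--Schwarz inequality, the covariance of $(\xi,\zeta)$ is within $O(\sqrt b)$ of $\mathrm{diag}(2,1)$.

Normalize $\zeta$ as in \eqref{eq:normalize}, so that $|\alpha-1|+|\theta|\lesssim\sqrt b$, and apply Lemma \ref{lem:test}. By Fact $(1)$, the normalization changes $\|\inr{X^w,v}\|_{L_p}$ by at most $Cp\sqrt b\,|v|$. That norm is at least $|v|/2$ both before and after. So for the original vectors there are $w,w'$ with $t=\inr{w,w'}\leq1/2$ and
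\begin{equation}\label{eq:close}
\log\frac{\E|\inr{X^{w'},v}|^p}{\E|\inr{X^w,v}|^p}\leq2\rho+Cp^2e^{-r/2}\qquad\text{for all }v\neq0.
\end{equation}

Take $v=e_1+\sigma w$. Let $x,z,g$ be independent with densities $f_0,\gamma,\gamma$, and put
$$
Y=x+\sigma z,\qquad Y'=x+\sigma\big(tz+\sqrt{1-t^2}\,g\big).
$$
The ratio in \eqref{eq:close} equals $a_1/a_0$, where $a_1=\E|Y|^p\varphi(Y')$ and
$$
a_0=\E|Y|^p\varphi(Y)\leq e^{\sigma^2/2}p!\,\E\varphi(\tau).
$$
The pair $(Y,Y')$ is exchangeable, so
$$
a_1-a_0=\tfrac12\E\big(|Y|^p-|Y'|^p\big)\big(\varphi(Y')-\varphi(Y)\big).
$$
The integrand is nonnegative, because $\varphi$ is even and nonincreasing on $\R_+$. Restrict it to the event
$$
5\sigma^2\leq Y\leq4p,\qquad\sigma\leq z\leq\sigma+1,\qquad-1\leq g\leq0.
$$
There $\sigma^2/2\leq Y-Y'\leq5\sigma^2$, so $0\leq Y'\leq Y-\sigma^2/2$ and $Y^p-(Y')^p\geq(1-e^{-1/8})Y^p$. On that event the joint density of $(Y,z,g)$ is $\frac12e^{\sigma^2/2-y}\gamma(z-\sigma)\gamma(g)$. Consequently,
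$$
a_1-a_0\gtrsim e^{\sigma^2/2}p!\int_{5\sigma^2}^{4p}\big(\varphi(y-\sigma^2/2)-\varphi(y)\big)\pi(y)dy.
$$
To conclude, use \eqref{eq:close} and the inequality $\log(1+cs)\geq c\log(1+s)$, valid for $s\geq0$ and $0<c\leq1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We have shown that $\rho\geq\frac p2\log(cp/r)$. By Lemma \ref{lem:rate}$(a)$, this settles the case $r\leq c_3p$ for a small absolute constant $c_3$.

Now let $r\geq c_3p$, and assume first that $p\geq p_0$, a large absolute constant. By Lemma \ref{lem:rate}$(a),(d)$, we have $e^{r/2}\cR(r)\gtrsim e^{cp}$. So the term $p^2e^{-r/2}$ in \eqref{eq:cut} is negligible compared with $\cR(r)$. By Lemma \ref{lem:rate}$(a),(c)$, it suffices to make the right-hand side of \eqref{eq:cut} at least $c\Lambda(r)$ when $r\leq2p$, and at least $cV(r)$ when $r\geq p$.

\emph{The term $\Lambda$.} Let $r\leq2p$. Take $\sigma^2=2s$, $R=r+s+\log(1/c_2)$ and $\varphi=\mathbf 1_{[-R,R]}$, so that $b=c_2e^{-r}$. If $s\geq1/2$, $10s\leq R$ and $R+s\leq4p$, the right-hand side of \eqref{eq:cut} equals $\Lambda(R)-\Lambda(R+s)$. Both choices of $s$ below satisfy these conditions when $p\geq p_0$.

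If $r\leq p-\sqrt p$, take $s=c_3(p-r)/10$. Then $R+s\leq(p+r)/2$. For $y\leq R+s$, the log-concavity of $\pi$ gives
$$
-\Lambda'(y)=\frac{\pi(y)}{\PP(\tau\leq y)}\geq\frac py-1\geq\frac{p-r}{2p}.
$$
Hence $\Lambda(R)-\Lambda(R+s)\gtrsim(p-r)^2/p\gtrsim\Lambda(r)$.

If $r\geq p-\sqrt p$, take $s=1/\beta$, with $\beta$ as in Lemma \ref{lem:rate}$(b)$. By that lemma,
$$
\Lambda(R)-\Lambda(R+s)\geq\PP(R<\tau\leq R+s)\gtrsim\pi(r)/\beta\gtrsim\Lambda(r).
$$

\emph{The term $V$.} Let $r\geq p$ and $S=\int_0^ry^{2p}e^{-y}dy$. Take $\sigma=1$ and $\varphi(y)=\exp(-\eta|y|^p)$, where $\eta=c_4e^{-r/2}S^{-1/2}$. For $L>0$, a change of scale shows that
$$
\int_0^{r+L}y^{2p}e^{-y}dy\leq(1+L/r)^{2p+1}S\leq e^{3L}S.
$$
Since $1-\varphi(y)\leq\min\{1,\eta y^p\}$, we get $b\leq2(c_4^2e^{3L}+e^{-L})e^{-r}$. Choose $L$ large and then $c_4$ small, so that $b\leq c_2e^{-r}$.

Put $r_0=\min\{r,2p\}$. Then $S\gtrsim r_0^{2p}e^{-r_0}$, so we may also assume that $\eta r_0^p\leq1$. It follows that $\varphi(y-1/2)-\varphi(y)\gtrsim\eta y^p$ for $5\leq y\leq r_0$. Also $\int_5^{r_0}y^{2p}e^{-y}dy\gtrsim S$, because the integrand increases on $[0,2p]$ and that interval carries a fixed proportion of its mass. The integral in \eqref{eq:cut} is therefore at least $c\eta S/p!\gtrsim V(r)$. This suffices, as $V(r)\leq1$ and $\E\varphi(\tau)\leq1$.

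\emph{Bounded $p$.} Finally, let $3\leq p\leq p_0$. Then $\cR(r)\lesssim e^{-r/2}$, and a moment-matching perturbation of the gaussian density is enough, in the spirit of \cite{THZ}. For independent standard gaussian variables $g_1,g_2,g_3$, put
$$
\Delta_\psi(t)=\E\,\psi(g_1,g_2)\big|g_1+tg_2+\sqrt{1-t^2}\,g_3\big|^p.
$$
Let $\psi_0(x,z)=(x^3-3x)z$ and $g=(g_1+tg_2+\sqrt{1-t^2}g_3)/\sqrt2$. Then $\E(\psi_0(g_1,g_2)\,|\,g)=\frac t4(g^4-6g^2+3)$, and so
$$
\Delta_{\psi_0}(t)=t\,2^{p/2-2}p(p-2)\E|g|^p.
$$
The function $\psi_0$ is orthogonal in $L_2(\gamma\otimes\gamma)$ to the polynomials of degree at most two. These are finitely many constraints, so $\psi_0$ can be approximated by smooth, compactly supported functions that satisfy them too. Fix one such $\psi$, close enough to $\psi_0$ that $\Delta_\psi(1)-\Delta_\psi(t)\gtrsim1$ for all $-1\leq t\leq1/2$ and $3\leq p\leq p_0$.

For $\eta=ce^{-r/2}$ with $c$ small, $(1+\eta\psi)\,\gamma\otimes\gamma$ is an isotropic log-concave density. Its relative entropy with respect to $\gamma\otimes\gamma$ is $O(\eta^2)$. Lemma \ref{lem:test} with $v=e_1+w$ gives $\rho\gtrsim\eta$.
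\end{proof}

\section{Increments of normalized powers}\label{sec:incr}

Let $X$ be isotropic and log-concave. We treat the two tails of a marginal separately. For $v\in S^{d-1}$ set
$$
m(v)=\E\inr{X,v}_+^p,\qquad F_v(x)=\inr{x,v}_+^p/m(v).
$$
For $T>0$ and a function $H$, let
$$
\Theta_T(H)=\E|H(X)|\min\Big\{1,\frac{|H(X)|}T\Big\},\qquad J(T)=\int_0^\infty\min\Big\{1,\frac{t^p}{p!\,T}\Big\}\frac{t}{p+1}\pi(t)dt.
$$
The function $J$ is nonincreasing, and $J(T/a)\leq aJ(T)$ for $a\geq1$. Since $\E\tau=p+1$, Chebyshev's association inequality gives $\E\min\{1,\tau^p/(p!T)\}\leq J(T)$.

\begin{Theorem}\label{thm:increment}
For all distinct $u,v\in S^{d-1}$ and all $T>0$,
$$
\Theta_T(F_u)\lesssim J(T)\qquad\text{and}\qquad\Theta_T(F_u-F_v)\lesssim J\big(T|u-v|^{-1/4}\big).
$$
\end{Theorem}

The proof rests on a dichotomy. If a marginal is far from exponential, then $\Theta_T(F_u)$ is already small. If it is close to exponential, the measure is narrow in the region that determines $m(u)$, and a small rotation of $u$ has little effect.

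We use the following classical comparison twice. Suppose that $g-G$ is first nonnegative and then nonpositive on $\R_+$, and that $\int_0^\infty t^s(g-G)dt=0$. Then, for every bounded nondecreasing $\psi$,
\begin{equation}\label{eq:cross}
\int_0^\infty t^s\psi(t)g(t)dt\leq\int_0^\infty t^s\psi(t)G(t)dt.
\end{equation}
This follows by subtracting from $\psi$ its value at the crossing point.

\begin{Lemma}\label{lem:line}
Let $\lambda=(m(u)/p!)^{1/p}$. Then $1/p\lesssim\lambda\lesssim1$ and $\Theta_T(F_u)\lesssim J(T/\lambda)$.
\end{Lemma}

\begin{proof}
The bounds on $\lambda$ follow from Facts $(1)$ and $(2)$. Let $g$ be the density of $\inr{X,u}$. Put $k=c'/\lambda$, with $c'$ small enough that $k\leq p$, and so $\PP(\tau\geq k)\geq1/2$. Let
$$
G(t)=c_0e^{k-t/\ell}\mathbf 1_{\{t\geq k\ell\}},\qquad\text{where}\quad\ell^{p+1}=\frac{\lambda^p}{c_0e^k\PP(\tau\geq k)}.
$$
Then $\int t^pG\,dt=m(u)$. Also $\ell\sim\lambda$, with constants that do not depend on $c'$, so we may choose $c'$ such that $k\ell\leq c_0$. By Fact $(2)$, $g\geq G$ on $[0,k\ell]$. Beyond that interval $g/G$ is log-concave, so \eqref{eq:cross} applies with $s=p$.

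Set $B=c_0e^k\ell$. Then $B\gtrsim k^2\lambda\gtrsim1/\lambda$ and $B\ell^pp!\leq2m(u)$. Therefore
$$
\Theta_T(F_u)\leq\frac{B\ell^pp!}{m(u)}\,\E\min\Big\{1,\frac{\ell^p\tau^p}{m(u)T}\Big\}\leq2J(BT/2)\lesssim J(T/\lambda).
$$
\end{proof}

\begin{Lemma}\label{lem:plane}
Suppose that $X$ is two-dimensional, with density $f$. There is a convex body $K\subset\{|x|\leq C\}$, with $0$ in its interior, such that every continuous, positively $p$-homogeneous $H\not\equiv0$ satisfies
$$
\E H(X)=f(0)(p+2)!\int_KH\qquad\text{and}\qquad\Theta_T(H)\leq\E|H(X)|\cdot J\Big(\frac T{p!\max_K|H|}\Big).
$$
\end{Lemma}

\begin{proof}
By Fact $(3)$, the points $z$ that satisfy $\int_0^\infty t^{p+1}f(tz)dt=f(0)(p+1)!$ form the boundary of a convex body $K$. By Fact $(2)$, they satisfy $|z|\leq C$. Write Lebesgue measure in polar form as $t\,dt\,d\omega(z)$, where $x=tz$ and $z\in\partial K$. Both sides of the first claim equal $f(0)(p+1)!\int H\,d\omega$.

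For $z\in\partial K$, the function $e^tf(tz)/f(0)$ is log-concave and equals $1$ at $t=0$. So \eqref{eq:cross} applies to $f(tz)$ and $f(0)e^{-t}$, with $s=p+1$ and $\psi(t)=\min\{1,t^p\max_K|H|/T\}$. Multiply the resulting inequality by $|H(z)|$ and integrate with respect to $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:increment}]
The first claim follows from Lemma \ref{lem:line}. For the second, put $M=|u-v|^{-1/4}$. Since $F_u,F_v\geq0$,
\begin{equation}\label{eq:sum}
\Theta_T(F_u-F_v)\leq\Theta_T(F_u)+\Theta_T(F_v).
\end{equation}
We may therefore assume that $M$ exceeds a large absolute constant. After projecting onto the span of $u$ and $v$, we may also assume that $d=2$.

Let $K$ be the body from Lemma \ref{lem:plane}, and set
$$
h=\max_{z\in K}\inr{z,u},\qquad A=\frac{m(u)}{p!\,h^p},\qquad\lambda=hA^{1/p}.
$$
The two lemmas give $\Theta_T(F_u)\lesssim\min\{J(AT),J(T/\lambda)\}$. So $\Theta_T(F_u)\lesssim J(MT)$ unless
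\begin{equation}\label{eq:heavy}
A\leq M\qquad\text{and}\qquad\lambda\geq1/M.
\end{equation}
The same is true for $v$. By \eqref{eq:sum} and symmetry, we may assume that \eqref{eq:heavy} holds for $u$. Then $h\geq M^{-4/3}$.

\emph{The shape of $K$.} Choose coordinates with $u=e_1$, and let $z_0\in K$ satisfy $\inr{z_0,u}=h$. Write each $z\in K$ as
$$
z=(1-s/p)z_0+ye_2,\qquad s\geq0.
$$
Let $b$ be the length of the chord $K_1=K\cap\{s=1\}$. This chord contains the point with $y=0$, so $|y|\leq b$ on $K_1$. If $z\in K$ has $s\geq1$, then $z_0+(z-z_0)/s\in K_1$. If it has $s\leq1$, then $\frac{1-1/p}{1-s/p}z\in K_1$. In both cases
\begin{equation}\label{eq:width}
|y|\leq2b(1+s).
\end{equation}
Let $G_u(z)=(\inr{z,u}_+/h)^p=(1-s/p)_+^p$, so that $\E G_u=p!A$. The triangle spanned by $z_0$ and $K_1$ has area $bh/(2p)$, and $G_u\geq1/4$ on it. Lemma \ref{lem:plane} gives
\begin{equation}\label{eq:area}
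A\gtrsim pbh.
\end{equation}

\emph{The effect of the rotation.} We have $h'=\inr{z_0,v}\geq h-CM^{-4}\geq h/2$. Let $G_v(z)=(\inr{z,v}_+/h')^p$. Then $G_v(z)=(1-s'/p)_+^p$, where $s'=s-py\inr{e_2,v}/h'$. By \eqref{eq:width} and \eqref{eq:area}, on $K$,
$$
|s'-s|\leq\eta(1+s),\qquad\text{where}\quad\eta=\frac{4pb}{hM^4}\lesssim\frac A{h^2M^4}\leq AM^{-4/3}\leq M^{-1/3}.
$$
In particular $\eta\leq1/4$ and $s'\geq(3s-1)/4$. The derivative of $(1-x/p)_+^p$ is at most $e^{-x(p-1)/p}$ in absolute value. Hence
$$
|G_u-G_v|\leq2\eta(1+s)e^{-s/2}\qquad\text{on }K.
$$
The area element is $(h/p)\,ds\,dy$. So Lemma \ref{lem:plane}, \eqref{eq:width} and \eqref{eq:area} yield
$$
\E|G_u-G_v|\lesssim(p+2)!\,\frac{hb\eta}p\int_0^\infty(1+s)^2e^{-s/2}ds\lesssim\eta\,p!A.
$$
Thus $\E G_v=p!A(1+O(\eta))$. Since $F_u=G_u/\E G_u$ and $F_v=G_v/\E G_v$, we obtain
$$
p!\max_K|F_u-F_v|\lesssim\eta/A\lesssim1/M.
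$$
Finally, $\E|F_u-F_v|\leq2$, and the second part of Lemma \ref{lem:plane} completes the proof.
\end{proof}

\section{Chaining ratios of empirical moments}

The main step towards the upper bounds is the following estimate above the threshold.

\begin{Theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. If $r\geq p+C_0\sqrt p$, there is an estimator $\hat m$ such that, for every isotropic, log-concave $X$, with probability at least $1-\delta/2$,
$$
\sup_{v\in S^{d-1}}|\log\hat m(v)-\log m(v)|\lesssim\cR(r).
$$
\end{Theorem}

We first choose the level $T$ at which Theorem \ref{thm:increment} will be applied.

\begin{Lemma}\label{lem:level}
Let $r\geq p+\sqrt p$, $\beta=\min\{1,(r-p)/p\}$ and $T=\beta e^r\cR(r)$. Then $J(MT)\lesssim M^{-\beta/4}\cR(r)$ for every $M\geq1$.
\end{Lemma}

\begin{proof}
Write $\cR=\cR(r)$. If $r\geq2p$, Lemma \ref{lem:rate}$(c)$ gives
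$$
J(MT)\leq\frac{(2p+1)!}{p!\,(p+1)!\,MT}\lesssim\frac{\cR}M.
$$
Now let $r\leq2p$. The interval $[0,r]$ contributes at most $2V(r)^2/(M\beta\cR)$ to $J(MT)$. This is $O(\cR/M)$ if $\beta\geq1/2$. If $\beta\leq1/2$, the logarithmic derivative of $t^{2p}e^{-t}$ is at least $1/3$ on $(0,r]$. Then $V(r)^2\leq3\pi(r)^2\lesssim\beta^2\cR^2$ by Lemma \ref{lem:rate}$(b)$, and the same bound follows.

Lemma \ref{lem:rate}$(b)$ also gives $T\gtrsim r^p/p!$. So for $t=r+s$ with $s\geq0$,
$$
\min\Big\{1,\frac{t^p}{p!\,MT}\Big\}\lesssim\min\{1,e^s/M\}\leq(e^s/M)^{\beta/4}.
$$
By \eqref{eq:decay}, the contribution of $[r,\infty)$ is at most
$$
CM^{-\beta/4}\pi(r)\int_0^\infty(2+s/p)e^{-\beta s/4}ds\lesssim M^{-\beta/4}\pi(r)/\beta\lesssim M^{-\beta/4}\cR.
$$
\end{proof}

With $\beta$ as in the lemma, put $\eps_k=\exp(-2^k/\beta)$, and let $k_1$ be the first $k\geq0$ with $\eps_k\leq e^{-3r}$. Thus $2^{k_1}/\beta\leq6r$. Let $\mathcal N_k\subset S^{d-1}$ be an $\eps_k$-net of cardinality at most $\exp(3d2^k/\beta)$, and let $v_k\in\mathcal N_k$ be a nearest point to $v$.

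\begin{framed}
For each $0\leq k\leq k_1$, form $B_k=\lceil64D2^k/\beta\rceil$ disjoint blocks $\mathcal I\subset\{1,\dots,N\}$, each of size $n_k=\lfloor N/B_k\rfloor$. Let $\mathrm{Med}_k$ denote a median over these blocks, and set
$$
\log\hat m(v)=\mathrm{Med}_0\log\Big(\frac1{n_0}\sum_{i\in\mathcal I}\inr{X_i,v_0}_+^p\Big)+\sum_{k=1}^{k_1}\mathrm{Med}_k\log\frac{\sum_{i\in\mathcal I}\inr{X_i,v_k}_+^p}{\sum_{i\in\mathcal I}\inr{X_i,v_{k-1}}_+^p}.
$$
A logarithm that involves a vanishing sum is replaced by $0$.
\end{framed}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\PP_{\mathcal I}$ for the empirical mean over a block of size $n$. If $\E H=0$, splitting $H$ at $|H|=T$ shows that, for any $T>0$,
\begin{equation}\label{eq:dev}
\E|\PP_{\mathcal I}H|\leq\sqrt{T\Theta_T(H)/n}+2\Theta_T(H).
\end{equation}
Since $N=D(e^r-e)$ and $B_k\lesssim Dr$, for large $C_0$ we have
$$
n_k\gtrsim\beta2^{-k}e^r\qquad\text{and}\qquad n_k\geq e^{r'},\quad\text{where }r'=r-\log(Cr)\geq p+\tfrac12C_0\sqrt p.
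$$

\emph{Denominators.} Apply \eqref{eq:dev} at the level given by Lemma \ref{lem:level} for $r'$. (The same splitting bounds $\E|\PP_{\mathcal I}H-\E H|$ when $H$ is not centred.) By Theorem \ref{thm:increment}, $\E|\PP_{\mathcal I}F_u-1|\lesssim\cR(r')$ for every $u$ and every block. By Lemma \ref{lem:rate}$(d)$, this expectation is at most $1/100$ when $C_0$ is large. Hence
\begin{equation}\label{eq:denom}
\PP(\PP_{\mathcal I}F_u<1/2)\leq1/50.
\end{equation}

\emph{A single link.} Now let $\cR=\cR(r)$ and $T=\beta e^r\cR$, so that $T/n_k\lesssim2^k\cR$. Let $k\geq1$, and let $u\in\mathcal N_{k-1}$ and $u'\in\mathcal N_k$ satisfy $|u-u'|\leq2\eps_{k-1}$. Theorem \ref{thm:increment} and Lemma \ref{lem:level} give
$$
\Theta_T(F_u-F_{u'})\lesssim\eps_{k-1}^{\beta/16}\cR=e^{-2^k/32}\cR.
$$
By \eqref{eq:dev}, $\E|\PP_{\mathcal I}(F_u-F_{u'})|\lesssim a_k\cR$, where $a_k=2^{k/2}e^{-2^k/64}$. The logarithmic ratio computed on $\mathcal I$ differs from $\log(m(u')/m(u))$ by $\log(\PP_{\mathcal I}F_{u'}/\PP_{\mathcal I}F_u)$. By \eqref{eq:denom} and Markov's inequality, that error is at most $Ca_k\cR$ in absolute value with probability at least $3/4$. In the same way, for $u\in\mathcal N_0$ and a block of level $0$, $|\log\PP_{\mathcal I}F_u|\leq Ca_0\cR$ with probability at least $3/4$.

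\emph{The whole chain.} By Hoeffding's inequality, a given median at level $k$ violates its bound with probability at most $e^{-B_k/8}$. There are at most $\exp(6d2^k/\beta)$ medians to control at that level. So the total probability of failure is at most $\sum_{k\geq0}e^{-2D2^k}\leq\delta/2$. Outside that event, for all $v$,
$$
|\log\hat m(v)-\log m(v_{k_1})|\lesssim\cR\sum_{k\geq0}a_k\lesssim\cR.
$$
By Facts $(1)$ and $(2)$, $m^{1/p}$ is $Cp$-Lipschitz and at least $c$ on the sphere. Therefore $|\log m(v)-\log m(v_{k_1})|\lesssim p^2e^{-3r}$, and this is $O(\cR)$ by Lemma \ref{lem:rate}$(d)$.
\end{proof}

Since $\E|\inr{X,v}|^p=m(v)+m(-v)$, an estimator of $m$ on the sphere yields, by homogeneity, a mapping $\Phi$ with the same logarithmic error. Below the threshold we apply Theorem \ref{thm:upper} with a smaller exponent $q\geq3$. Whenever $q+C_0\sqrt q\leq r$, its error is $O(1)$, by Lemma \ref{lem:rate}$(d)$.

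\begin{proof}[Proof of the upper bound in Theorem \ref{thm:iso}]
If $r$ exceeds a suitable absolute constant, take $q=\min\{p,r/2\}$. Theorem \ref{thm:upper} then determines all the norms $\|\inr{X,v}\|_{L_q}$ up to an absolute factor. Otherwise take $q=2$, for which these norms are known. In both cases Fact $(1)$ determines the $L_p$ norms up to a factor $Cp/q\lesssim\max\{1,p/r\}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
By Theorem \ref{thm:upper}, we may assume that $r<p+C_0\sqrt p$. Put $\Delta=(p-r)_++C_0\sqrt p$. Lemma \ref{lem:rate}$(a),(d)$ gives $\cR(r)\gtrsim1+\Delta^2/p$.

Suppose first that $\Delta\leq p/4$. Fix $v\in S^{d-1}$ and let $\phi(q)=\log\E\inr{X,v}_+^q$. By H\"older's inequality and Fact $(4)$,
$$
0\leq\phi''(q)\leq(\log\Gamma)''(q+1)\leq1/q.
$$
Consequently,
$$
0\leq\phi(p)-\big(2\phi(p-\Delta)-\phi(p-2\Delta)\big)\leq2\Delta^2/p.
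$$
Here $p\geq16C_0^2$, so both exponents $q=p-\Delta$ and $q=p-2\Delta$ are at least $3$. Both also satisfy $q+C_0\sqrt q\leq r$. Thus, with probability at least $1-\delta$, both values of $\phi$ are estimated within $O(1)$ for all $v$. Linear extrapolation gives $\rho\lesssim1+\Delta^2/p\lesssim\cR(r)$.

If $\Delta>p/4$, then either $p\leq64C_0^2$ or $r\leq7p/8$. Theorem \ref{thm:iso} gives $\rho\lesssim p\log(e\max\{1,p/r\})$. This is $O(1)$ in the first case and $O(pI(r/p))$ in the second. In both cases it is $O(\cR(r))$.
\end{proof}

\section{Concluding Remarks}

The lower bounds hold for all procedures, and so they extend to every class that contains the isotropic log-concave measures. By Fact $(1)$, this includes the classes studied in \cite{Men}, defined by an $L_q$--$L_p$ norm equivalence, once the equivalence constant is at least $Cq/p$. Some restriction such as $p\geq3$ is needed in Theorem \ref{thm:main}, since isotropy makes $\rho$ vanish at $p=2$.

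The procedure used for the upper bound relies on nets whose size is exponential in $d$, and we make no claim about its efficiency. We do not know whether the much simpler trimmed mean of \cite{Men} attains the error $C\cR(r)$ throughout the range $r\geq p$.

\begin{thebibliography}{99}

\bibitem{ALPT} R.~Adamczak, A.~E.~Litvak, A.~Pajor and N.~Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23 (2010), 535--561.

\bibitem{BM} D.~Bartl and S.~Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116.

\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\bibitem{DKS} I.~Diakonikolas, D.~M.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS} (2017), 73--84.

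\bibitem{GR} O.~Gu\'edon and M.~Rudelson. $L_p$-moments of random vectors via majorizing measures. \emph{Adv. Math.} 208 (2007), 798--823.

\bibitem{KS} A.~K.~H.~Kim and R.~J.~Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44 (2016), 2756--2779.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{Men} S.~Mendelson. Approximating $L_p$ unit balls via random sampling. arXiv:2008.08380.

\bibitem{ORT} R.~I.~Oliveira, Z.~F.~Rico and P.~Thompson. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675.

\bibitem{THZ} R.~Tang, Y.~Han and A.~R.~Zhang. Statistical and computational limits for cumulant tensor inference: a regime in which efficient detection is harder than efficient estimation. arXiv:2603.26029.

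\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
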